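# A Short Proof of the Gumbel Limit for Global Testing in High-Dimensional Logistic Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Cai and Li showed that the largest squared standardized coordinate of a bias-corrected logistic Lasso has a Gumbel limit under the global null. This paper gives a short proof of that theorem for Gaussian and bounded designs at once. With probability tending to one, the statistic is exactly a maximum of squared linear forms in independent random signs. The limit of such a maximum follows from a covariance interpolation and a Taylor expansion. The strongest result quoted in the proof is Bernstein's inequality. The argument also removes the sample splitting and weakens the sparsity condition for the Gaussian design. A brief proof of the accompanying minimax lower bound is included.

*KEY WORDS:* Debiased Lasso; Extreme value distribution; Global testing; Lindeberg method.

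## 1 INTRODUCTION

When a binary outcome is recorded together with many covariates, the first task is often to decide whether it depends on any of them. We study this question for i.i.d. observations $(y_i,X_i)\in\{0,1\}\times\mathbb R^p$ from the logistic model
$$
P(y_i=1\mid X_i)=f(X_i^\top\beta),\qquad f(u)=\frac{e^u}{1+e^u},\qquad i=1,\dots,n,
$$
where $p$ may be much larger than $n$.

### 1.1 Global Testing and Its Null Distribution

Ma, Cai and Li (2021), hereafter MCL, test $H_0:\beta=0$ with the maximum $M_n$ of $p$ squared, standardized, bias-corrected estimates. Their main result, Theorem 1, states that $M_n-2\log p+\log\log p$ has a Gumbel limit under $H_0$. Our proof has three parts.

1. Under $H_0$ the initial Lasso estimator is zero with probability tending to one. Each standardized estimate then equals $\langle a_j,s\rangle$, where $s$ is a vector of independent signs and $a_j$ is a unit vector determined by the design. There is no bias, linearization error or variance error to bound.
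2. Only two crude facts about the $a_j$ are needed. Both follow from the inequality that defines the node-wise Lasso, with no restricted eigenvalue theory.
3. Given the design, the limit is obtained by direct comparison with independent normal variables. This takes the place of truncation, inclusion–exclusion and multivariate Gaussian coupling.

### 1.2 Other Related Work

The closest earlier result outside MCL is the Gumbel limit for the debiased Lasso in linear models, due to Zhang and Cheng (2017, Remark 2.4). The corresponding limit for a Gaussian vector is Lemma 6 of Cai, Liu and Xia (2014).

The individual devices used below are known. The vanishing of the Lasso under a null model underlies the work of Giacobino et al. (2017) and Sardy et al. (2017). Our node-wise bound is the standard slow-rate argument (Bühlmann and van de Geer, 2011, Chapter 6). The covariance interpolation is that of Plackett (1954) and Berman (1964).

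The replacement method is due to Lindeberg (1922). Chatterjee (2005) applied it to maxima through sums of exponentials, a smoothing also used by Chernozhukov et al. (2013, 2026). Deng and Zhang (2020) exploit the gain from matching third moments. The contribution here is the reduction, together with a choice of smoothing scale, that makes these elementary devices sufficient over the whole range of MCL's theorem.

### 1.3 Organization of the Paper and Notations

Section 2 states the results and compares the available proofs. Section 3 discusses tuning. Sections 4 and 5 contain the complete proofs of the theorems. The Appendix concerns a data-driven tuning rule and is not used in those proofs.

We write $L=\log p$, and all limits are taken as $(n,p)\to\infty$. The design matrix $X$ has rows $X_i^\top$ and columns $\mathbf x_j$, and $X_{-j}$ omits column $j$. The standard basis vectors are $e_j$, and $\Phi$ is the standard normal distribution function. Constants $C$ do not depend on $(n,p)$ and may change between lines. Finally,
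$$
G(x)=\exp\big(-\pi^{-1/2}e^{-x/2}\big),\qquad t_x=(2L-\log L+x)^{1/2}.
$$

## 2 GLOBAL HYPOTHESIS TESTING

### 2.1 Construction of the Test Statistic

We recall MCL's construction. The initial estimator $\hat\beta$ minimizes $\ell(b)+\lambda\|b\|_1$, where
$$
\ell(b)=\frac1n\sum_{i=1}^n\big\{-y_iX_i^\top b+\log(1+e^{X_i^\top b})\big\}.
$$
MCL compute $\ell$ from a second, independent sample of size $n$. We allow either that sample or the original one. The node-wise Lasso and its residual are
$$
\hat\gamma_j\in\arg\min_b\Big\{\frac{\|\mathbf x_j-X_{-j}b\|_2^2}{2n}+\lambda_j\|b\|_1\Big\},\qquad \hat\eta_j=\mathbf x_j-X_{-j}\hat\gamma_j. \tag{2.1}
$$
The optimality conditions for (2.1) are
$$
\|X_{-j}^\top\hat\eta_j\|_\infty\le n\lambda_j,\qquad \langle \mathbf x_j-\hat\eta_j,\hat\eta_j\rangle=n\lambda_j\|\hat\gamma_j\|_1. \tag{2.2}
$$
Let $\hat W$ be diagonal with entries $f'(X_i^\top\hat\beta)$. Put $\langle a,b\rangle_n=a^\top\hat Wb$, with norm $\|\cdot\|_n$, and $v_j=\hat W^{-1}\hat\eta_j$. Define
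$$
\check\beta_j=\hat\beta_j+\frac{\sum_iv_{ij}\{y_i-f(X_i^\top\hat\beta)\}}{\langle v_j,\mathbf x_j\rangle_n},\qquad
\tau_j=\frac{\|v_j\|_n}{|\langle v_j,\mathbf x_j\rangle_n|}.
$$
The test statistic is $M_n=\max_jM_j^2$, where $M_j=\check\beta_j/\tau_j$.

### 2.2 Asymptotic Null Distribution

Let $\Sigma=\operatorname{Cov}(X_i)$ and $\Omega=\Sigma^{-1}=(\omega_{jl})$, and put $\xi_{jl}=\omega_{jl}/\sqrt{\omega_{jj}\omega_{ll}}$. Under $H_0$, MCL's design conditions are the following.

**(A1)** $X_i\sim N(0,\Sigma)$.

**(A2)** $\mathbb EX_i=0$ and $\|X_i\|_\infty\le T$ for a constant $T$.

**(A3)** The eigenvalues of $\Sigma$ lie in $[M^{-1},M]$ for a constant $M\ge1$, and
$$
\max_j\sum_{l=1}^p\min\big(|\omega_{jl}|\sqrt{n/L},\,1\big)\le k.
$$

Under (A1), let $T$ be any constant with $\max_j\Sigma_{jj}\le T^2$.

MCL's proof takes the penalties to be suitably large multiples of $\sqrt{L/n}$. We make this convention explicit.

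**(T)** The initial penalty satisfies $\lambda\ge T\sqrt{L/n}$. The $\lambda_j$ are deterministic or functions of $X$. For constants $c_1>5/2$ and $C_1$, with probability tending to one,
$$
c_1T\sqrt{L/(n\omega_{jj})}\le\lambda_j\le C_1\sqrt{L/n}\qquad\text{for all }j.
$$

Since $1/\omega_{jj}\le\Sigma_{jj}\le T^2$, the choice $\lambda=\lambda_j=C\sqrt{L/n}$ satisfies (T) for every constant $C\ge\max(T,3T^2)$.

**Theorem 1.** *Assume (A1) or (A2), together with (A3), (T) and $k=o(\sqrt n/\log^{5/2}p)$. Under $H_0$, with or without sample splitting,*
$$
P(M_n-2\log p+\log\log p\le x)\to G(x)\qquad\text{for every }x\in\mathbb R.
$$

This covers both cases of MCL's Theorem 1, whose Gaussian case assumes the stronger condition $k=o(\sqrt n/\log^3p)$. Their further hypotheses, $\max_{j\ne l}|\xi_{jl}|\le c_0<1$ and $\log p=O(n^r)$ for some $r<1/5$, need not be imposed. The dimension may also grow arbitrarily slowly.

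### 2.3 Minimax Separation Distance

Writing the outcomes as signs also shortens the proof of the lower bound.

**Theorem 2.** *Let $X_i\sim N(0,I)$, $\alpha+\delta<1$, and $\rho=c\sqrt{\log p/n}$ with $0<c<2$. For all large $p$, every level $\alpha$ test of $H_0$ has type II error greater than $\delta$ at one of the alternatives $\beta=\rho e_j$.*

MCL's Theorem 2 concerns $k$-sparse alternatives with $\|\beta\|_2\lesssim(n^{1/4}\log p)^{-1}$, where $1\le k\lesssim\sqrt n/\log^3p$. For small $c$ the vectors $\rho e_j$ belong to this class. Their lower bound of order $\sqrt{\log p/n}$ on the separation distance therefore follows. The inequality $\alpha+\delta<1$ is strict in their proof as well.

### 2.4 Comparison with Existing Works

The table shows what replaces each part of MCL's proof of Theorem 1.

| Task | MCL | This paper |
|---|---|---|
| Initial estimator | Logistic Lasso error bounds, then estimates of bias, remainder and weights | An exact identity |
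| Node-wise regressions | Restricted eigenvalue theorem and oracle inequalities | Comparison of the objective at two points |
| Gaussian approximation | Truncation and the theorem of Zaitsev (1987) | A Taylor expansion in one variable |
| Extreme value limit | Bonferroni inequalities and $d$-fold Gaussian tail sums for every $d$ | One sum over pairs |

The other established route, taken by Zhang and Cheng (2017), combines fast Lasso rates with a general high-dimensional central limit theorem and the Gaussian extreme value limit. Their conditions include $\log^7(pn)=o(n)$, which excludes part of the range of Theorem 1. The sharp bounds of Chernozhukov et al. (2026) could supply the Gaussian approximation, but their proof is much longer than this paper. We need no general central limit theorem and no anti-concentration inequality, because only thresholds near $\sqrt{2\log p}$ matter.

## 3 DISCUSSION

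The lower bounds in (T) serve only to make each penalty exceed, by a fixed factor, the sup-norm of the corresponding score at the true parameter. The Lasso bounds of Negahban et al. (2012), on which MCL rely, assume this with a factor of two. Our proof applies unchanged to any deterministic penalties of order $\sqrt{L/n}$ that meet that assumption with probability tending to one.

MCL also describe a practical rule for $\lambda_j$ in their Table 1, although their proof does not analyze it. Put
$$
\zeta_j=\max_{l\ne j}|\langle v_j,\mathbf x_l\rangle_n|/\|v_j\|_n.
$$
The first step of the rule finds the largest penalty with $\zeta_j\le\zeta^*$, enlarging $\zeta^*$ if there is none, and records the value $\tau_j^*$ of $\tau_j$ there. The second step returns the smallest penalty with $\tau_j\le(1+\kappa_0)\tau_j^*$.

**Proposition 1.** *In Theorem 1, replace the condition on the $\lambda_j$ by this rule.*

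*(i) If $\kappa_0=0$ and $\zeta^*=c_2\sqrt{\log p}$ for a constant $c_2>5T/4$, the conclusion holds.*

*(ii) For every $\kappa_0>0$, the conclusion fails for some bounded design with $\Sigma=I$ and $n/p$ constant.*

Part (i) includes the default $\zeta^*=\sqrt{2\log p}$ for unit-variance Gaussian covariates, with the value $\kappa_0=0$ used in MCL's simulations. Part (ii) shows that some restriction on the tuning is necessary. We make no claim about the remaining settings of the rule.

The identity behind our proof is specific to $\beta=0$. MCL's results on power, multiple testing and two samples involve nonzero coefficients and are not reproved here.

## 4 PROOFS OF THE MAIN THEOREMS

**Proof of Theorem 1.** Put $s_i=2y_i-1$. Under $H_0$, the vector $s$ is uniform on $\{-1,1\}^n$ and independent of $X$. When all residuals are nonzero, let $A=(a_{ij})$ be the $n\times p$ matrix with columns $a_j=\hat\eta_j/\|\hat\eta_j\|_2$. For any $n\times p$ matrix with unit columns, define
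$$
\Delta(A)=L\max_{j,l}|\langle a_j,a_l\rangle-\xi_{jl}|+L^3\sum_{i=1}^n\max_ja_{ij}^4.
$$
The following three lemmas hold under the conditions of the theorem. They are proved in Section 5.

**Lemma 1.** *We have $P(\hat\beta=0)\ge1-2/p$. If $\hat\beta=0$ and all $\hat\eta_j\ne0$, then $M_n=\|A^\top s\|_\infty^2$.*

**Lemma 2.** *With probability tending to one all $\hat\eta_j\neq0$, and $\Delta(A)\to0$ in probability.*

**Lemma 3.** *For any sequence of deterministic matrices $A$ with unit columns and $\Delta(A)\to0$, we have $P(\|A^\top s\|_\infty\le t_x)\to G(x)$ for every $x$.*

By Lemma 2 there are numbers $\epsilon_n\to0$ with $P(\Delta(A)\le\epsilon_n)\to1$. Lemma 3 holds along every sequence, so it holds uniformly over the matrices with $\Delta(A)\le\epsilon_n$. Since $A$ is a function of $X$, conditioning on $X$ gives $P(\|A^\top s\|_\infty\le t_x)\to G(x)$. Lemma 1 turns this into $P(M_n\le t_x^2)\to G(x)$. ∎

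**Proof of Theorem 2.** We use the usual second-moment argument (see Baraud, 2002). The likelihood ratio of $\beta=\rho e_j$ to $\beta=0$ is
$$
\Lambda_j=\prod_{i=1}^n\{1+s_i\tanh(\rho X_{ij}/2)\}.
$$
Under the null, $\mathbb E\Lambda_j=1$ and $\mathbb E\Lambda_j\Lambda_l=1$ for $j\ne l$, by independence and the oddness of $\tanh$. Also $\mathbb E\Lambda_j^2\le(1+\rho^2/4)^n\le p^{c^2/4}$.

The average $\bar\Lambda$ of the $\Lambda_j$ therefore satisfies $\mathbb E(\bar\Lambda-1)^2\le p^{c^2/4-1}\to0$. A level $\alpha$ test $\phi$ has average power $\mathbb E(\phi\bar\Lambda)\le\alpha+\mathbb E|\bar\Lambda-1|$ over the $p$ alternatives. This is less than $1-\delta$ for large $p$. ∎

## 5 PROOFS OF TECHNICAL LEMMAS

**Proof of Lemma 1.** In the sample used for $\hat\beta$, we have $\nabla\ell(0)=-(2n)^{-1}\sum_is_iX_i$. Under either design, $\mathbb Ee^{us_iX_{ij}}\le e^{u^2T^2/2}$ for all real $u$. The Chernoff and union bounds give
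$$
P(\|\nabla\ell(0)\|_\infty\ge\lambda)\le2p\,e^{-2n\lambda^2/T^2}\le2/p.
$$
Outside this event, convexity gives
$$
\ell(b)+\lambda\|b\|_1\ge\ell(0)+(\lambda-\|\nabla\ell(0)\|_\infty)\|b\|_1>\ell(0)\qquad\text{for }b\ne0,
$$
so $\hat\beta=0$. Then $\hat W=I/4$, $v_j=4\hat\eta_j$ and $y_i-f(0)=s_i/2$. If $\hat\eta_j\ne0$, then $\langle\hat\eta_j,\mathbf x_j\rangle>0$ by (2.2), and
$$
\check\beta_j=\frac{2\langle\hat\eta_j,s\rangle}{\langle\hat\eta_j,\mathbf x_j\rangle},\qquad
\tau_j=\frac{2\|\hat\eta_j\|_2}{\langle\hat\eta_j,\mathbf x_j\rangle}. \tag{5.1}
$$
Hence $M_j=\langle a_j,s\rangle$. ∎

**Proof of Lemma 2.** We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Let $Y_1,\dots,Y_n$ be i.i.d. with $\mathbb EY_1^2\le V$ and $\mathbb E|Y_1|^q\le q!\,Vc^{q-2}/2$ for all integers $q\ge3$. Then their average $\bar Y$ satisfies
$$
P\big(|\bar Y-\mathbb EY_1|\ge\sqrt{2Vu/n}+cu/n\big)\le2e^{-u}\qquad\text{for }u>0.
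$$

*Step 1: One concentration bound.* Let $\omega_j=\Omega e_j$, so that $M^{-1}\le\omega_{jj}\le\|\omega_j\|_2\le M$. The diagonal term in (A3) gives $k\ge\min(M^{-1}\sqrt{n/L},1)$. As $k=o(\sqrt{n/L})$, eventually $k\ge1$. Thus
$$
r_n:=\sqrt{kL/n}\le k\sqrt{L/n}=o(L^{-2}).
$$
By (A3), at most $k$ entries of $\omega_j$ exceed $\sqrt{L/n}$ in absolute value, and the others have absolute sum at most $k\sqrt{L/n}$. By Cauchy–Schwarz,
$$
\|\omega_j\|_1\le M\sqrt k+k\sqrt{L/n}\le C\sqrt k. \tag{5.2}
$$

Let $\hat\Sigma=X^\top X/n$. The $(l,j)$ entry of $\hat\Sigma\Omega$ is the average of the variables $Y_i=X_{il}X_i^\top\omega_j$, which have mean $1\{j=l\}$. Since $\mathbb E(X_i^\top\omega_j)^2=\omega_{jj}$, both designs give
$$
\mathbb EY_i^2\le V_{jl}:=T^2\omega_{jj}+2\cdot1\{j=l\},\qquad 1\le V_{jl}\le C.
$$
Under (A2), $|Y_i|\le C\sqrt k$ by (5.2). Under (A1), $\mathbb E|Y_i|^q\le(2M)^qq!$ by Cauchy–Schwarz.

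Apply Bernstein's inequality with $c=C\sqrt k$ and $u=3L$. Here $cu/n=o(\sqrt{L/n})$ and $\sqrt6<5/2$. So eventually, with probability at least $1-2/p$,
$$
|(\hat\Sigma\Omega-I)_{lj}|\le\tfrac52\sqrt{V_{jl}L/n}\qquad\text{for all }j,l. \tag{5.3}
$$
From now on we work on the event where (5.3) and the bounds in (T) hold.

*Step 2: The node-wise Lasso.* Define $\eta_j$ and $\gamma_j$ by
$$
\gamma_j=-(\omega_{lj}/\omega_{jj})_{l\ne j},\qquad \eta_j=\mathbf x_j-X_{-j}\gamma_j=X\omega_j/\omega_{jj}.
$$
By (5.2), $\|\gamma_j\|_1\le C\sqrt k$. By (5.3), $\|X_{-j}^\top\eta_j\|_\infty/n\le\nu\lambda_j$ with $\nu=5/(2c_1)<1$. Comparing the objective in (2.1) at $\hat\gamma_j$ and $\gamma_j$ gives
$$
\frac{\|\hat\eta_j-\eta_j\|_2^2}{2n}+\lambda_j\|\hat\gamma_j\|_1
\le\frac{\eta_j^\top X_{-j}(\hat\gamma_j-\gamma_j)}n+\lambda_j\|\gamma_j\|_1
\le\nu\lambda_j\|\hat\gamma_j\|_1+2\lambda_j\|\gamma_j\|_1.
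$$
Therefore
$$
\|\hat\gamma_j\|_1\le C\sqrt k,\qquad \|\hat\eta_j-\eta_j\|_2^2/n\le Cr_n. \tag{5.4}
$$

*Step 3: The two terms of $\Delta(A)$.* Put $w_j=\sqrt{\omega_{jj}/n}\,\eta_j$ and $\hat w_j=\sqrt{\omega_{jj}/n}\,\hat\eta_j$. By (5.2)–(5.4),
$$
|\langle w_j,w_l\rangle-\xi_{jl}|=\frac{|\omega_j^\top(\hat\Sigma\Omega-I)e_l|}{\sqrt{\omega_{jj}\omega_{ll}}}\le Cr_n,\qquad
\|\hat w_j-w_j\|_2\le C\sqrt{r_n}=o(1/L).
$$
Thus $\langle\hat w_j,\hat w_l\rangle=\xi_{jl}+o(1/L)$ uniformly in $j,l$. In particular $\|\hat w_j\|_2=1+o(1/L)$, so no residual vanishes. Normalizing gives $\langle a_j,a_l\rangle=\xi_{jl}+o(1/L)$, which handles the first term.

For the second term, (5.4) gives
$$
|a_{ij}|\le Cn^{-1/2}(1+\|\hat\gamma_j\|_1)\|X_i\|_\infty\le C\sqrt{k/n}\,\|X_i\|_\infty.
$$
Under either design $P(\|X_i\|_\infty>u)\le2pe^{-u^2/(2T^2)}$, so $\mathbb E\|X_i\|_\infty^4\le CL^2$. By Markov's inequality the second term is $O_P(k^2L^5/n)=o_P(1)$. ∎

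**Proof of Lemma 3.** Let $g\sim N(0,I_n)$ be independent of $s$. Write $t=t_x$ and $\rho_{jl}=\langle a_j,a_l\rangle$, and note that
$$
pe^{-t^2/2}=e^{-x/2}\sqrt L. \tag{5.5}
$$
The matrix $(\xi_{jl})$ has unit diagonal and eigenvalues in $[M^{-2},M^2]$. Hence $\sum_l\xi_{jl}^2\le M^4$, and $|\xi_{jl}|\le1-M^{-2}$ for $j\ne l$. It follows that eventually $|\rho_{jl}|\le c_0:=1-M^{-2}/2$ for all $j\neq l$.

*Step 1: Gaussian weights.* For $0\le h<1$, let $\varphi_h$ be the density of $N(0,(1-h)I+hA^\top A)$. Differentiating its Fourier transform in $h$ gives
$$
\partial_h\varphi_h=\sum_{j<l}\rho_{jl}\,\partial_j\partial_l\varphi_h.
$$
Integrate this identity over $[-t,t]^p$. In the $(j,l)$ term, integration in coordinates $j$ and $l$ leaves four corner terms. Extending the other integrals to $\mathbb R^{p-2}$ bounds each corner term by the standard bivariate normal density with correlation $h\rho_{jl}$ at a point $(\pm t,\pm t)$. This density is at most $Ce^{-t^2/(1+|\rho_{jl}|)}$.

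Now integrate in $h$. The passage to $h=1$ is valid by weak convergence, since $A^\top g$ has standard normal coordinates and so puts no mass on the boundary of the cube. Using (5.5), we obtain
$$
\big|P(\|A^\top g\|_\infty\le t)-(2\Phi(t)-1)^p\big|\le CL\sum_{j<l}|\rho_{jl}|\,p^{-2/(1+|\rho_{jl}|)}.
$$
The pairs with $|\xi_{jl}|\le L^{-2}$ have $|\rho_{jl}|\le d:=L^{-2}+\Delta(A)/L=o(1/L)$. They contribute at most $CLd\,p^{2d}\to0$. There are at most $M^4pL^4$ other pairs, and they contribute at most $CL^5p^{1-2/(1+c_0)}\to0$.

Finally, $1-\Phi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ and (5.5) give $2p(1-\Phi(t))\to\pi^{-1/2}e^{-x/2}$. Hence
$$
P(\|A^\top g\|_\infty\le t_x)\to G(x)\qquad\text{for every }x. \tag{5.6}
$$

*Step 2: Smoothing.* Put $b=t^{3/2}$ and define
$$
S(z)=\sum_{j=1}^p\sum_\pm e^{b(\pm z_j-t)},\qquad F_x(z)=e^{-S(z)}.
$$
Fix $\epsilon>0$. For large $p$ we have $|t_{x\pm\epsilon}-t|\ge\epsilon/(3t)$. If $\|z\|_\infty>t_{x+\epsilon}$, then $F_x(z)\le\exp(-e^{\epsilon\sqrt t/3})=o(1)$. If $\|z\|_\infty\le t_{x-\epsilon}$, then writing $b=(b-t)+t$ gives
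$$
1-F_x(z)\le S(z)\le e^{-\epsilon(\sqrt t-1)/3}\sum_{j=1}^p\sum_\pm e^{t(\pm z_j-t)}. \tag{5.7}
$$
Let $Z$ be $A^\top s$ or $A^\top g$. In both cases $\mathbb Ee^{\pm tZ_j}\le e^{t^2/2}$, because $\|a_j\|_2=1$. At $z=Z$, the last sum in (5.7) therefore has mean at most $2pe^{-t^2/2}=O(t)$. The factor in front of it is $o(1/t)$. Consequently
$$
P(\|Z\|_\infty\le t_{x-\epsilon})-o(1)\le\mathbb EF_x(Z)\le P(\|Z\|_\infty\le t_{x+\epsilon})+o(1). \tag{5.8}
$$
Since $\epsilon$ is arbitrary, (5.6) and (5.8) imply $\mathbb EF_x(A^\top g)\to G(x)$ for every $x$.

*Step 3: Replacing the signs.* For $z,u\in\mathbb R^p$, let $\psi(y)=S(z+yu)$ for $y\in\mathbb R$. As $\psi$ is a positive combination of exponentials, $|\psi^{(m)}|\le(b\|u\|_\infty)^m\psi$ for every $m$. The chain rule gives
$$
|(e^{-\psi})^{(4)}|\le b^4\|u\|_\infty^4(\psi+7\psi^2+6\psi^3+\psi^4)e^{-\psi}\le Cb^4\|u\|_\infty^4.
$$
Replace $s_i$ by $g_i$, one index at a time. At the $i$th replacement, let $u$ be the $i$th row of $A$ and let $z$ be the sum of the other $n-1$ terms, which is independent of $(s_i,g_i)$. Expand $e^{-\psi}$ to third order at zero. The first three moments of $s_i$ and $g_i$ agree, so only the fourth-order remainders survive in the difference of expectations. Since $b^4=t^6\le CL^3$,
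$$
|\mathbb EF_x(A^\top s)-\mathbb EF_x(A^\top g)|\le CL^3\sum_{i=1}^n\max_ja_{ij}^4\le C\Delta(A)\to0.
$$
Thus $\mathbb EF_x(A^\top s)\to G(x)$ for every $x$. Applying (5.8) at $x\pm\epsilon$ shows that every limit point of $P(\|A^\top s\|_\infty\le t_x)$ lies in $[G(x-\epsilon),G(x+\epsilon)]$. Let $\epsilon\downarrow0$. ∎

## APPENDIX: THE DATA-DRIVEN TUNING RULE

**Proof of Proposition 1.** By Lemma 1 we may run the rule with $\hat\beta=0$, so that it depends on $X$ alone. For a residual $r\ne0$ with direction $a=r/\|r\|_2$, we then have
$$
\zeta_j=\tfrac12\|X_{-j}^\top a\|_\infty,\qquad \tau_j=2/\langle\mathbf x_j,a\rangle,\qquad M_j=\langle a,s\rangle.
$$

*(i)* The statements below hold for all $j$ with probability tending to one. Choose $c_1\in(5/2,2c_2/T)$ and put $\mu_j^0=c_1T\sqrt{L/(n\omega_{jj})}$. By the proof of Lemma 2, the residual at this penalty has norm $(1+o(1))\sqrt{n/\omega_{jj}}$. So (2.2) gives $\zeta_j\le(1+o(1))c_1T\sqrt L/2<\zeta^*$ there.

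The first step of the rule therefore selects a penalty in $[\mu_j^0,\infty]$. Let $r^*$ be its residual, with direction $a^*$. By (2.2), $r^*$ is also the residual at
$$
\mu_j=\max\{\mu_j^0,\ \|X_{-j}^\top r^*\|_\infty/n\}.
$$
Bernstein's inequality gives $\|r^*\|_2\le\|\mathbf x_j\|_2\le C\sqrt n$. Hence $\|X_{-j}^\top r^*\|_\infty\le2\zeta^*\|r^*\|_2\le C\sqrt{nL}$, and the $\mu_j$ satisfy (T).

It remains to show that the second step does not change the direction. Suppose that a penalty $c\mu_j$ with $0\le c<1$ has residual $r$, direction $a$ and $\tau_j\le\tau_j^*$. Condition (2.2) at the two penalties gives
$$
\langle\mathbf x_j-r,\,r-cr^*\rangle\ge0,\qquad \langle\mathbf x_j-r^*,\,cr^*-r\rangle\ge0.
$$
Adding these and applying Cauchy–Schwarz yields $(\|r^*\|_2-\|r\|_2)(\|r\|_2-c\|r^*\|_2)\ge0$. Hence $\|r\|_2\ge c\|r^*\|_2$. Since $\langle\mathbf x_j-r^*,r^*\rangle\ge0$, the second inequality now gives $\langle\mathbf x_j-r^*,a^*-a\rangle\ge0$. Therefore
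$$
\|r^*\|_2(1-\langle a,a^*\rangle)\le\langle\mathbf x_j,a^*-a\rangle=2/\tau_j^*-2/\tau_j\le0.
$$
So $a=a^*$, and Theorem 1 applies.

*(ii)* Let $\mathbf 1$ be the vector of ones and $B=(I+\kappa_0\mathbf 1\mathbf 1^\top)^{-1/2}$. Take $X_i=BU_i+d_i\mathbf 1$, where $U_i$ is uniform on $\{-1,1\}^p$. The variable $d_i\in\{0,\pm1\}$ is independent of $U_i$ and symmetric, with $P(d_i\ne0)=\kappa_0/(1+\kappa_0p)$. Then $\Sigma=I$, and (A2) and (A3) hold with $T=3$ and $k=1$.

Choose $\epsilon\in(0,1)$ with $q:=(1+\epsilon)/(1-\epsilon)<1+\kappa_0$. Let $n=Kp$ for an integer $K$, and let $U$ have rows $U_i^\top$. The extreme eigenvalues of $U^\top U/n$ converge in probability to $(1\pm K^{-1/2})^2$ (Bai and Yin, 1993). Fix $K$ so that these limits lie in $(1-\epsilon,1+\epsilon)$. With probability at least $e^{-K}-o(1)$, all $d_i$ vanish and the spectrum of $U^\top U/n$ lies in that interval.

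On this event $X=UB$ and $\|\mathbf x_j\|_2^2\le(1+\epsilon)n$. Moreover $H=n(X^\top X)^{-1}$ satisfies
$$
\frac{1+\kappa_0}{1+\epsilon}\le H_{jj}\le\frac{1+\kappa_0}{1-\epsilon}.
$$
At penalty zero $\tau_j^2=4H_{jj}/n$, while $\tau_j^*\ge2/\|\mathbf x_j\|_2$. Hence $(\tau_j/\tau_j^*)^2\le q(1+\kappa_0)<(1+\kappa_0)^2$, and the rule returns $\lambda_j=0$ for every $j$. Thus
$$
M_j=(B^{-1}w)_j/\sqrt{H_{jj}},\qquad w=\sqrt n\,(U^\top U)^{-1}U^\top s.
$$
Given such a design, $\mathbb Ee^{u^\top w}\le\exp\{\|u\|_2^2/(2-2\epsilon)\}$ for all $u\in\mathbb R^p$. So $\|w\|_\infty^2\le(2+o_P(1))L/(1-\epsilon)$, and
$$
\|B^{-1}w-w\|_\infty=(\sqrt{1+\kappa_0p}-1)\,|\mathbf 1^\top w|/p=O_P(1).
$$
It follows that $M_n\le\{2q/(1+\kappa_0)+o_P(1)\}L$ on the event, where $2q/(1+\kappa_0)<2$. Therefore $\liminf P(M_n\le t_x^2)\ge e^{-K}$ for every $x$. This rules out the Gumbel limit, because $G(x)\to0$ as $x\to-\infty$. ∎
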